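# The Exact Global Convergence Rate of Riemannian Stochastic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the unconditional convergence exponent of the last iterate of stochastic approximation (SA) with stepsizes $c/n$ on a compact Riemannian manifold. The mean field need not be a gradient, the scheme may use any smooth retraction, and the samples come from a controlled Markov chain. Under a transversality condition, which is generic for gradient fields, the iterate is far from the stable zeros with probability $n^{-c\Lambda_*+o(1)}$. Here $\Lambda_*$ is the smallest sum of unstable exponents at an unstable zero. The $q$-th moment of the error has exponent $\min\{q/2,\,qc\lambda_*,\,c\Lambda_*\}$, where $\lambda_*$ is the smallest contraction rate at a stable zero. This gives the sharp threshold on $c$ for a global $\mathcal O(1/n)$ mean squared error. Without transversality we prove a different bound, and an example attaining it shows that the rate is not determined by the linearizations at the zeros. For principal component analysis the threshold is twice the one in the central limit theorem. Online natural gradient can have an arbitrarily small mean-square exponent in a smooth model on the circle.

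## 1 Introduction

Let $\Theta$ be a Riemannian manifold. We study the problem

$$\text{find }\theta\in\Theta\text{ with }h(\theta)=0,\qquad h(\theta)=\int H_\theta(x)\,\pi_\theta(\mathrm dx),$$

and the SA scheme

$$\theta_{n+1}=\mathrm{Ret}_{\theta_n}\{\eta_{n+1}H_{\theta_n}(X_{n+1})\},\qquad \eta_n=c/n,\quad n\ge n_0. \tag{1}$$

Here $\mathrm{Ret}$ is a retraction, for instance the exponential map. The sample $X_{n+1}$ is drawn from a Markov kernel $P_{\theta_n}(X_n,\cdot)$, and $\pi_\theta$ is the invariant law of $P_\theta$.

Durmus, Jiménez, Moulines, Said and Wai [9] analyzed such schemes globally and without convexity. With stepsizes of order $n^{-1/2}$, they bound $\mathbb E\|h\|^2$ at a randomly selected iterate by $\mathcal O(\log n/\sqrt n)$. Local theory suggests much more. Conditionally on convergence to a stable zero, the last iterate of (1) is asymptotically normal at scale $n^{-1/2}$, provided that $c$ times the contraction rate exceeds $1/2$ [11, 20]. We ask when the corresponding rate $1/n$ holds globally, with no conditioning, and what the rate is otherwise.

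The obstacle is the unstable zeros, which always exist on a compact manifold. SA avoids them almost surely [4, 7, 21, 22], also on manifolds [14], but these theorems give no rate. The rates in [19] are conditional on staying near a minimizer. Finite-time escape bounds such as [10] tune the stepsize to a target accuracy and confidence. The results of [3, 15, 17] on principal component analysis (PCA) hold on events of prescribed probability.

Our contributions are the following.

- We find the exact exponents of the failure probability and of all moments of order $q\ge1$ of the last iterate (Theorems 2 and 3). The mean field is only $C^1$, the unstable zeros need not be isolated, and the noise may be discrete. The topology of $\Theta$ bounds the failure exponent (Corollary 4).
- We treat mean fields without transversality (Theorem 5). We exhibit two fields with the same spectra at their zeros and different exact rates (Proposition 6).
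- We compute the exact rates of PCA with Markovian data and of an online natural gradient estimator (Section 4).

Several ideas come from dynamical systems. Sums of unstable exponents govern escape rates for hyperbolic flows [6] and their small random perturbations [16]. The effect of saddle connections on diffusions with fixed small noise is studied in [2]. We use Mañé's dual form of transversality [18], and Gromov's device of measuring volume in the space of orbit segments [12]. To our knowledge, the exponents for (1) are new even for gradient fields with independent samples.

**Notations.** The Riemannian distance is $\rho$, and $\mathbb B(z,r)$ is a closed ball. We set $\nu=1/(2c)$ and $\Gamma_n=\sum_{k\le n}\eta_k$. The flow of $h$ is $\varphi_t$, its zero set is $\mathsf Z$, and $A_z$ is the derivative of $h$ at $z\in\mathsf Z$. For a matrix $A$ with eigenvalues $\lambda_i$, let $\Lambda(A)=\sum_i(\operatorname{Re}\lambda_i)^+$. We write $\Lambda(z)=\Lambda(A_z)$. A zero is *stable* if all $\operatorname{Re}\lambda_i$ are negative, and *hyperbolic* if none is zero. The set of stable zeros is $\mathsf S$. Constants $C$ may change from line to line.

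## 2 Exact Rates under Transversality

We begin with the assumptions on the manifold and the mean field.

**A1.** $\Theta$ is compact, connected and without boundary, of dimension $d\ge1$. The map $\mathrm{Ret}:\mathrm T\Theta\to\Theta$ is $C^2$, with $\mathrm{Ret}_\theta(0)=\theta$ and $\mathrm D\mathrm{Ret}_\theta(0)=\mathrm{Id}$.

**A2.** The field $h$ is $C^1$, and some $C^1$ function $V$ satisfies $\langle\operatorname{grad}V,h\rangle\le-\|h\|^2$.

**A3.** Every zero $z$ is stable or satisfies $\Lambda(z)>0$.

Up to scaling, A2 is the Lyapunov inequality of [9] without its additive constant. A3 is the usual strict saddle property.

Stable zeros are isolated and $\Lambda$ is continuous, so A3 makes $\mathsf S$ finite and $\mathsf Z\setminus\mathsf S$ compact. Both sets are nonempty. Indeed, $V$ decreases strictly along nonconstant orbits, so a maximizer of $V$ is a zero that is not stable, and a minimizer is a zero with no unstable manifold. We define

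$$\Lambda_*=\min_{z\in\mathsf Z\setminus\mathsf S}\Lambda(z)>0,\qquad \lambda_*=\min\{-\operatorname{Re}\lambda:\ \lambda\in\operatorname{spec}A_s,\ s\in\mathsf S\}>0 .$$

For the noise we use the uniformly ergodic setting of [9]. Let $(\mathcal F_n)$ be the filtration generated by $(\theta_n,X_n)$.

**MA1.** Given $\mathcal F_n$, the law of $X_{n+1}$ is $P_{\theta_n}(X_n,\cdot)$. There are $C$ and $\varrho<1$ such that, for all $\theta,\theta',x,k$,

$$\|P_\theta^k(x,\cdot)-\pi_\theta\|_{\rm TV}\le C\varrho^k,\qquad \|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_{\rm TV}\le C\rho(\theta,\theta').$$

The vector fields $\theta\mapsto H_\theta(x)$ are bounded and Lipschitz, uniformly in $x$.

Let $\hat H_\theta=\sum_{k\ge0}\{P_\theta^kH_\theta-h(\theta)\}$. The asymptotic covariance of the noise is $\Sigma(\theta)=\pi_\theta G_\theta$, where

$$G_\theta=P_\theta(\hat H_\theta\hat H_\theta^\top)-(P_\theta\hat H_\theta)(P_\theta\hat H_\theta)^\top .$$

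**MA2.** For every $z\in\mathsf Z$, $\Sigma(z)$ is positive definite on $\mathrm T_z\Theta$.

The next condition concerns the orbits that connect the zeros.

**T.** There is $\beta_0>0$ such that every tangent vector is a sum $v'+v''$ with

$$\|\mathrm D\varphi_tv'\|\le e^{o(t)},\qquad\|\mathrm D\varphi_{-t}v''\|=\mathcal O(e^{-\beta_0t})\qquad\text{as }t\to+\infty .$$

Under A2, condition T holds when the zeros are hyperbolic and their stable and unstable manifolds meet transversally. This is the case for a generic gradient field [24]. Condition T also allows manifolds of zeros.

Lower bounds require that the scheme can reach the relevant zeros. Call $z\in\mathsf Z$ *accessible* if $\mathbb P(\rho(\theta_n,z)\le n^{-1/2})>0$ for infinitely many $n$.

**Proposition 1.** *Assume A1, A2, MA1, MA2. All zeros are accessible in each of the following cases.*

*(a) $P_\theta$ does not depend on $\theta$, and $\theta_{n_0}$ has full support and is independent of $X_{n_0}$.*

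*(b) $\theta_{n_0}$ has full support and $n_0$ is large enough.*

*(c) The initial law is arbitrary, and there is $b_0>0$ such that $P_\theta(x,\{\langle H_\theta,v\rangle\ge b_0\})>0$ for all $\theta$, $x$ and unit vectors $v\in\mathrm T_\theta\Theta$.*

*Proof.* See Appendix B.1. ∎

A heuristic explains the first theorem. In dimension one, a zero with derivative $\lambda>0$ magnifies displacements by $n^{c\lambda}$ up to time $n$. The iterate should therefore remain near it with probability about $n^{-c\lambda}$.

**Theorem 2.** *Assume A1–A3, MA1, MA2, and let $0<r<\rho(\mathsf S,\mathsf Z\setminus\mathsf S)$.*

*(a) Under T, uniformly in the initial law,*

$$\mathbb P(\rho(\theta_n,\mathsf S)>r)\le n^{-c\Lambda_*+o(1)} .$$

*Moreover, $\rho(\theta_n,\mathsf S)\to0$ almost surely.*

*(b) If the zeros are accessible, then $\mathbb P(\rho(\theta_n,\mathsf S)>r)\ge n^{-c\Lambda_*+o(1)}$.*

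*Proof.* See Appendices B.2 and B.3. ∎

Part (a) cannot be proved one saddle at a time. The noise scale $n^{-1/2}$ is polynomial in $n$, like the probability being estimated. Conditioning on the point of arrival at each new saddle therefore loses a power of $n$. We instead estimate a whole trajectory by a single determinant.

**Theorem 3.** *Assume A1–A3, MA1, MA2 and T. For $q\ge1$ set*

$$\tau_q=\min\{q/2,\ qc\lambda_*,\ c\Lambda_*\}.$$

*(a) Uniformly in the initial law, $\mathbb E\rho(\theta_n,\mathsf S)^q\le n^{-\tau_q+o(1)}$. If $c\lambda_*>1/2$ and $c\Lambda_*>q/2$, then $\mathbb E\rho(\theta_n,\mathsf S)^q=\mathcal O(n^{-q/2})$.*

*(b) If the zeros are accessible, then*

$$\lim_{n\to\infty}\frac{\log\mathbb E\|h(\theta_n)\|^q}{\log n}=\lim_{n\to\infty}\frac{\log\mathbb E\rho(\theta_n,\mathsf S)^q}{\log n}=-\tau_q .$$

*Proof.* See Appendix B.4. ∎

Thus, in the setting of (b), $\mathbb E\|h(\theta_n)\|^2=\mathcal O(1/n)$ holds for $c>c_*$ and fails for $c<c_*$, where

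$$c_*=\max\{1/(2\lambda_*),\ 1/\Lambda_*\}.$$

The central limit theorem detects only the first term. At $c=c_*$ we obtain the exponent but do not decide whether subpolynomial factors occur.

The slow term cannot be removed by a better choice of mean field.

**Corollary 4.** *Assume A1, A2, MA1, MA2, and that all zeros are hyperbolic and accessible. Let $L=\max\|\nabla h\|$, and let $k\le d$ be the least positive degree in which $\Theta$ has nonzero homology modulo 2. Then, for small $r$,*

$$\mathbb P(\rho(\theta_n,\mathsf S)>r)\ge n^{-ckL+o(1)} .$$

*Proof.* The Morse inequalities for flows with a strict Lyapunov function [8] give a zero with exactly $k$ unstable eigenvalues. Hence $\Lambda_*\le kL$, and Theorem 2(b) applies. ∎

## 3 Mean Fields without Transversality

If T fails, a trajectory leaving one saddle can arrive unusually close to the stable manifold of another. It then spends time there at no further cost in probability.

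Suppose that all zeros are hyperbolic, and let $\operatorname{ind}(z)$ be the number of unstable eigenvalues of $A_z$. Define

$$\Lambda_c=\min\sum_{l=1}^k\Big(\Lambda(z_l)(t_l-t_{l-1})-\frac{\operatorname{ind}(z_l)}{2c}\,t_{l-1}\Big)^+ .$$

The minimum is over $k\ge1$, unstable zeros with $V(z_1)>\dots>V(z_k)$, and times $0=t_0\le\dots\le t_k=1$. The sum can vanish only if all $t_l$ vanish, so $\Lambda_c>0$. Also,

$$c\Lambda_c\ge c\Lambda_*-\tfrac12\sum_{z}\operatorname{ind}(z).$$

**Theorem 5.** *Assume A1, A2, MA1, MA2, and that all zeros are hyperbolic. Then Theorems 2(a) and 3(a) hold without T, with $\Lambda_c$ in place of $\Lambda_*$. In particular, $\mathbb E\rho(\theta_n,\mathsf S)^2=\mathcal O(1/n)$ for every sufficiently large $c$.*

*Proof.* See Appendix C.1. ∎

This bound can be attained. On the flat torus $(\mathbb R/2\pi\mathbb Z)^2$, consider

$$h^{(1)}(\alpha,\psi)=(\sin\alpha,\ \sin\psi),\qquad h^{(2)}(\alpha,\psi)=(\sin\alpha,\ -\cos\alpha\sin\psi).$$

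Each field has four zeros, with spectra $\{1,1\}$, $\{1,-1\}$, $\{1,-1\}$ and $\{-1,-1\}$. In both cases $\mathsf S=\{(\pi,\pi)\}$. Take $H_\theta(x)=h^{(i)}(\theta)+x$, with the $X_n$ independent and uniform on the disc of radius 2.

**Proposition 6.** *Let $c>1/2$ and $0<r\le2$. Then*

$$\mathbb P(\rho(\theta_n,\mathsf S)>r)=\begin{cases}n^{-c+o(1)}&\text{for }h^{(1)},\\ n^{-2c^2/(2c+1)+o(1)}&\text{for }h^{(2)}.\end{cases}$$

*The threshold on $c$ for a mean squared error $\mathcal O(1/n)$ is $1$ for $h^{(1)}$ and $(1+\sqrt3)/2$ for $h^{(2)}$.*

*Proof.* See Appendix C.2. ∎

## 4 Applications

### 4.1 Principal Component Analysis

Let $(X_n)$ be a Markov chain in a bounded subset of $\mathbb R^p$. Assume that $P(x,\cdot)\ge\epsilon\,\mathfrak m$ for all $x$, where $\epsilon>0$ and the support of the probability $\mathfrak m$ contains a ball around $0$. Let $M=\int xx^\top\pi(\mathrm dx)$ have eigenvalues $\mu_1\ge\dots\ge\mu_p$, with $\Delta=\mu_k-\mu_{k+1}>0$. Let $\theta_*$ be its leading $k$-dimensional eigenspace.

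On the Grassmann manifold $\mathrm{Gr}_k(\mathbb R^p)$, represent a subspace by an orthonormal basis $B$ and set

$$H_{[B]}(x)=(I-BB^\top)xx^\top B .$$

As in [9], use either the exponential map or $\mathrm{Ret}_{[B]}(D)=\operatorname{Span}(B+D)$.

**Theorem 7.** *For every initial law, every $q\ge1$ and small $r>0$,*

$$\mathbb P(\rho(\theta_n,\theta_*)>r)=n^{-c\Delta+o(1)},\qquad\mathbb E\rho(\theta_n,\theta_*)^q=n^{-\min\{q/2,\,c\Delta\}+o(1)} .$$

*The mean squared error is $\mathcal O(1/n)$ if $c\Delta>1$, and is not if $c\Delta<1$.*

*Proof.* We check the hypotheses of Theorems 2 and 3. A1 is clear, MA1 follows from the minorization, and A2 holds with $V=-\operatorname{Tr}(B^\top MB)/2$.

The flow is $\varphi_t(\theta)=e^{tM}\theta$, and the zeros are the invariant subspaces. At the span of eigenvectors indexed by $I$, the eigenvalues of $A_z$ are $\mu_j-\mu_i$ for $i\in I$, $j\notin I$. Hence $\mathsf S=\{\theta_*\}$ and $\lambda_*=\Delta$. Every other zero has $\Lambda(z)\ge\Delta$, with equality for $I=\{1,\dots,k-1,k+1\}$. So A3 holds and $\Lambda_*=\Delta$.

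Let $E_{ij}$ be the elementary matrices in an eigenbasis. Their infinitesimal actions $E_{ij}\cdot\theta$ are bounded and span $\mathrm T_\theta\Theta$. They satisfy

$$\mathrm D\varphi_t(E_{ij}\cdot\theta)=e^{t(\mu_i-\mu_j)}E_{ij}\cdot\varphi_t(\theta).$$

Separating the pairs with $\mu_i\le\mu_j$ from the others gives T.

For a unit tangent vector $D$, let $g(x)=\langle H_{[B]}(x),D\rangle=x^\top DB^\top x$. Choose a unit $u$ with $|Du|^2\ge1/k$. Then $g(s(Bu+Du))\ge s^2/k$. Taking $s$ small and fixed gives condition (c) of Proposition 1.

Finally, suppose that $g$ has zero asymptotic variance. Its Poisson solution is then $P(x,\cdot)$-almost surely constant for $\pi$-almost every $x$. The minorization makes this constant independent of $x$, so $g$ is constant $\pi$-almost everywhere. This is impossible for a nonzero quadratic form, because $\pi\ge\epsilon\mathfrak m$. Thus MA2 holds. ∎

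For $k=1$ and independent data, the exponent $\min\{1,c\Delta\}$ appears in [3] as an upper bound on a good event. Bounds at a fixed confidence level need only $c\Delta>1/2$ [15]. Theorem 7 shows that the larger threshold is the true one for the unconditional error.

### 4.2 Online Natural Gradient

Let the $X_n$ be independent on $\Theta=\mathbb R/2\pi\mathbb Z$, with wrapped Cauchy density

$$p(x)=\frac{1-a^2}{2\pi(1+a^2-2a\cos x)},\qquad 0<a<1 .$$

The location family $p(\cdot-\theta)$ has Fisher information $\mathcal I=2a^2/(1-a^2)^2$. Amari's online natural gradient [1] is (1) with $c=1$ and $H_\theta(x)=\mathcal I^{-1}\partial_\theta\log p(x-\theta)$.

**Proposition 8.** *For every initial law, $\theta_n\to0$ almost surely, and*

$$\mathbb E\rho(\theta_n,0)^2=n^{-\Lambda_*+o(1)},\qquad\Lambda_*=\Big(\frac{1-a^2}{1+a^2}\Big)^2<1 .$$

*Proof.* By the Poisson integral formula, the Kullback–Leibler divergence is $\log\{(1+a^4-2a^2\cos\theta)/(1-a^2)^2\}$. Thus $h$ is the gradient field

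$$h(\theta)=-\frac{(1-a^2)^2\sin\theta}{1+a^4-2a^2\cos\theta},$$

with $h'(0)=-1$ and $h'(\pi)=\Lambda_*$. In dimension one, T follows from hyperbolicity and the identity $\mathrm D\varphi_th=h\circ\varphi_t$. The score is a smooth nonzero odd function of $x-\theta$, which gives MA1, MA2 and Proposition 1(c). Apply Theorems 2 and 3. ∎

By the conditional central limit theorem [20], this estimator is asymptotically normal with the Cramér–Rao variance. Yet for $a=1/2$ its mean squared error is $n^{-9/25+o(1)}$, and the exponent tends to zero as $a\to1$.

## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Comput.*, 1998.

[2] Y. Bakhtin. Noisy heteroclinic networks. *Probab. Theory Relat. Fields*, 2011.

[3] A. Balsubramani, S. Dasgupta, Y. Freund. The fast convergence of incremental PCA. *NIPS*, 2013.

[4] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

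[5] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[6] R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.*, 1975.

[7] O. Brandière, M. Duflo. Les algorithmes stochastiques contournent-ils les pièges ? *Ann. Inst. H. Poincaré Probab. Statist.*, 1996.

[8] C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.

[9] A. Durmus, P. Jiménez, É. Moulines, S. Said, H.-T. Wai. Convergence analysis of Riemannian stochastic approximation schemes. arXiv:2005.13284.

[10] C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

[11] G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.*, 2015.

[12] M. Gromov. On the entropy of holomorphic maps. *Enseign. Math.*, 2003.

[13] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

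[14] Y.-P. Hsieh, M. R. Karimi, A. Krause, P. Mertikopoulos. Riemannian stochastic optimization methods avoid strict saddle points. arXiv:2311.02374.

[15] P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.

[16] Y. Kifer. Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states. *Israel J. Math.*, 1990.

[17] S. Kumar, P. Sarkar. Streaming PCA for Markovian data. *NeurIPS*, 2023.

[18] R. Mañé. Characterizations of AS diffeomorphisms. *Lecture Notes in Math.* 597, 1977.

[19] P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.

[20] M. Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.*, 1998.

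[21] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

[22] O. Raimond, P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

[23] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, 1962.

[24] S. Smale. On gradient dynamical systems. *Ann. of Math.*, 1961.

## Appendix A. Technical Lemmas

Throughout the appendices, A1, A2, MA1 and MA2 hold. We observe the scheme at unit intervals of flow time:

$$n_j=\lceil e^{j/c}\rceil,\qquad Y_j=\theta_{n_j},\qquad\varepsilon_j=e^{-\nu j}\sim n_j^{-1/2},\qquad f=\varphi_1 .$$

Then $\Gamma_{n_{j+1}}-\Gamma_{n_j}=1+\mathcal O(\varepsilon_j^2)$. Given $n$, let $J$ satisfy $n_J\le n<n_{J+1}$, so that $J=c\log n+\mathcal O(1)$.

Let $\kappa_z$ be normal coordinates on a ball of fixed small radius around $z\in\Theta$. We set $\kappa_z=\infty$ outside this ball, so laws in coordinates may have mass less than one.

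### A.1 The noise over one time interval

**Lemma 9.** *Let $t=\Gamma_n-\Gamma_m\in[0,4]$.*

*(a) For all $u>0$,*

$$\mathbb P\big(\rho(\theta_n,\varphi_t\theta_m)\ge u/\sqrt n\ \big|\ \mathcal F_m\big)\le Ce^{-u^2/C}.$$

*(b) For every $\varpi>0$ there are $\delta,m_0$ with the following property. If $z\in\mathsf Z$, $m\ge m_0$, $t\ge1/2$ and $\rho(\theta_m,z)\le\delta$, then the conditional law of $\sqrt n\{\kappa_z(\theta_n)-\kappa_z(\varphi_t\theta_m)\}$ differs by at most $\varpi$, on every ball, from $\mathcal N(0,K_z(t))$. Here*

$$K_z(t)=c\int_0^te^{2\nu s}e^{sA_z}\Sigma(z)e^{sA_z^\top}\,\mathrm ds .$$

*Proof.* Embed $\Theta$ isometrically in a Euclidean space, and extend $h$ to a compactly supported $C^1$ field. By A1,

$$\theta_k=\theta_{k-1}+\eta_kH_{\theta_{k-1}}(X_k)+\mathcal O(\eta_k^2).$$

We use the Poisson equation, as in [5, 9]. Call $F_\theta(x)$ *regular* if it is bounded and Lipschitz in $\theta$, uniformly in $x$. By MA1, the operators $R_\theta=(I-P_\theta+\pi_\theta)^{-1}$ on bounded functions are uniformly bounded. The identity $\pi_\theta-\pi_{\theta'}=\pi_\theta(P_\theta-P_{\theta'})R_{\theta'}$ and the resolvent identity show that $\pi_\theta$ and $R_\theta$ are Lipschitz. Hence, if $F$ is regular, so are $\hat F_\theta=R_\theta(F_\theta-\pi_\theta F_\theta)$ and $P_\theta\hat F_\theta$.

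Since $F_\theta-\pi_\theta F_\theta=\hat F_\theta-P_\theta\hat F_\theta$, summation by parts gives

$$\sum_{k=m+1}^l\eta_k\{F_{\theta_{k-1}}(X_k)-\pi_{\theta_{k-1}}F_{\theta_{k-1}}\}=\sum_{k=m+1}^l\eta_kD_k^F+\mathcal O(1/m). \tag{2}$$

Here $D_k^F=\hat F_{\theta_{k-1}}(X_k)-P_{\theta_{k-1}}\hat F_{\theta_{k-1}}(X_{k-1})$ are bounded martingale differences. With $\bar\theta_k=\varphi_{\Gamma_k-\Gamma_m}\theta_m$, we obtain

$$\theta_l-\bar\theta_l=\sum_{k=m+1}^l\eta_k\{h(\theta_{k-1})-h(\bar\theta_{k-1})+D_k^H\}+\mathcal O(1/m). \tag{3}$$

The ratio $n/m$ is bounded. Gronwall's lemma and the maximal Azuma inequality give (a), even for the maximum deviation over $m\le l\le n$.

For (b), by compactness it suffices to consider sequences with $m\to\infty$ along which $t$, $z$ and its coordinate frame converge, $\rho(\theta_m,z)\to0$, and $X_m$ is arbitrary. Weak convergence is enough, because weak convergence to a nondegenerate Gaussian law is uniform over convex sets [23].

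By the maximal bound, we can linearize (3) at $z$:

$$\theta_n-\bar\theta_n=\sum_{k=m+1}^n\eta_k\Psi_kD_k^H+o_{\mathbb P}(n^{-1/2}),\qquad\Psi_k=\prod_{i=k+1}^n\{I+\eta_i\mathrm Dh(z)\}.$$

The conditional covariance of $D_k^H$ is $G_{\theta_{k-1}}(X_{k-1})$, and $G$ is regular. Apply (2) to $G$, where shifting the index costs $\mathcal O(1/m)$, and sum by parts. The predictable covariance of $\sqrt n\sum_k\eta_k\Psi_kD_k^H$ is then

$$n\sum_k\eta_k^2\Psi_k\Sigma(z)\Psi_k^\top+o_{\mathbb P}(1).$$

This tends to $K_z(t)$, since $n\eta_k\sim ce^{2\nu(\Gamma_n-\Gamma_k)}$ and $\mathrm Dh(z)$ acts on $\mathrm T_z\Theta$ as $A_z$. The increments are $\mathcal O(n^{-1/2})$, so the martingale central limit theorem [13] applies. Passing to normal coordinates does not change the limit. ∎

If $\rho(f(z),z')$ is below a small constant, let $B_{z,z'}$ be the derivative of $\kappa_{z'}\circ f\circ\kappa_z^{-1}$ at $0$. For $z\in\mathsf Z$ we have $B_{z,z}=e^{A_z}$.

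Multiply the nonlinear remainder of this map by a cutoff at scale $\delta$. This gives a $C^1$ map $f_{z,z'}:\mathbb R^d\to\mathbb R^d$ that agrees with it on $\{|x|\le2\delta\}$. By uniform continuity of $\mathrm Df$,

$$\sup_{z,z',x}\|\mathrm Df_{z,z'}(x)-B_{z,z'}\|\longrightarrow0\qquad\text{as }\delta\to0. \tag{4}$$

The iterates need not have densities, so we smooth them for the purposes of the proof. Let $U_j$ be independent uniform variables on the unit ball, independent of the scheme. Put $\mathcal G_j=\mathcal F_{n_j}\vee\sigma(U_i:i\le j)$. For deterministic points $z_j$ with $\rho(f(z_j),z_{j+1})$ small, define

$$x_j=\kappa_{z_j}(Y_j)+b\varepsilon_jU_j,\qquad x_{j+1}=f_{z_j,z_{j+1}}(x_j)+\varepsilon_{j+1}\xi_j . \tag{5}$$

The second equation defines $\xi_j$.

**Lemma 10.** *Let $\iota>0$. There are $b\in(0,1]$, a constant $C$, and nonnegative functions $g_z^\pm$, $z\in\mathsf Z$, such that $g_z^-$ has compact support,*

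$$\int g_z^+\le e^\iota,\qquad\int g_z^-\ge e^{-\iota},$$

*and the following holds for every small $\delta$ and all large $j$. On $\{\rho(Y_j,z_j)\le\delta\}$, the conditional density of $\xi_j$ given $\mathcal G_j$ is at most $Ce^{-|\cdot|^2/C}$. If $z_j=z_{j+1}=z\in\mathsf Z$, it lies between $g_z^-$ and $g_z^+$.*

*Proof.* Let $\zeta_j=\{\kappa_{z_{j+1}}(Y_{j+1})-\kappa_{z_{j+1}}(fY_j)\}/\varepsilon_{j+1}$. Then $\xi_j=\zeta_j+bU_{j+1}+e_j$, where $e_j$ is $\mathcal G_j$-measurable and $|e_j|\le C_0b$. Let $v_b$ be the volume of a ball of radius $b$. The conditional density at $u$ is

$$v_b^{-1}\,\mathbb P(|\zeta_j+e_j-u|\le b\mid\mathcal G_j).$$

Lemma 9(a) bounds this by $v_b^{-1}Ce^{-|u|^2/C}$.

Let $p_z^+(u)$ and $p_z^-(u)$ be the supremum and infimum of the density of $\mathcal N(0,K_z(1))$ over the ball of radius $(C_0+1)b$ around $u$. By Lemma 9(b), for any $\varpi>0$ we may take

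$$g_z^+=p_z^++v_b^{-1}\min\{\varpi,Ce^{-|\cdot|^2/C}\},\qquad g_z^-=(p_z^--\varpi/v_b)^+ .$$

By MA2 and compactness, the eigenvalues of $K_z(1)$ lie in a compact subset of $(0,\infty)$. Both integrals are therefore uniformly close to one if we choose first $b$ and then $\varpi$ small. ∎

### A.2 Volumes of orbit segments

For a string $B=(B_0,\dots,B_{m-1})$ of $d\times d$ matrices, define

$$\mathcal L_B(v_0,\dots,v_m)=(v_{j+1}-B_jv_j)_{0\le j<m},\qquad\mathcal D(B)=\det(\mathcal L_B\mathcal L_B^\top)^{1/2}.$$

Sequences carry the Euclidean norm. For $\gamma\in(0,1]$, call $B$ *$\gamma$-onto* if $|\mathcal L_B^\top w|\ge\gamma|w|$ for all $w$. Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $\ker\mathcal L_B$.

**Lemma 11.** *(a) Let $B$ be $\gamma$-onto, and let $F_j:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $\|\mathrm DF_j-B_j\|\le\omega\le\gamma/4$. For $u=(u_j)$, let $O_u(x)=(x_0,\dots,x_m)$ be defined by $x_0=x$ and $x_{j+1}=F_j(x_j)+u_j$. Then $\Pi O_u$ is a bijection onto $\ker\mathcal L_B$, and for Borel sets $E$,*

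$$2^{-d}e^{-2dm\omega/\gamma}\,\mathcal D(B)\operatorname{vol}E\ \le\ \operatorname{vol}\Pi O_u(E)\ \le\ e^{2dm\omega/\gamma}\,\mathcal D(B)\operatorname{vol}E. \tag{6}$$

*Every difference $y=O_u(x)-O_u(x')$ satisfies $|y-\Pi y|\le(\omega/\gamma)|y|$. If all $F_j(0)=0$, then also*

$$|O_u(x)-\Pi O_u(x)|\le2\{|u|+\omega|\Pi O_u(x)|\}/\gamma. \tag{7}$$

*(b) If all $B_j=e^A$, then*

$$e^{m\Lambda(A)}\le\mathcal D(B)\le C_A(m+1)^{C_A}e^{m\Lambda(A)} .$$

*If $A$ has no eigenvalue on the imaginary axis, $B$ is $\gamma$-onto with $\gamma$ independent of $m$.*

*(c) If $B$ is $\gamma$-onto and deleting $k$ entries leaves the consecutive strings $B^{(l)}$, then $\mathcal D(B)\ge\gamma^{dk}\prod_l\mathcal D(B^{(l)})$.*

*Proof.* Put $M_0=I$ and $M_j=B_{j-1}\cdots B_0$. Write $\mathcal L_B=[-N\mid T]$, separating the columns that act on $v_0$. Then $\det T=1$, and $T^{-1}N$ is the block column $(M_1,\dots,M_m)$. Sylvester's determinant identity gives

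$$\mathcal D(B)^2=\det(TT^\top+NN^\top)=\det\Big(\sum_{j=0}^mM_j^\top M_j\Big). \tag{8}$$

(a) The orbit equation is $\mathcal L_BO=u+R(O)$, where $R(O)=(F_j(x_j)-B_jx_j)_j$ is $\omega$-Lipschitz. The restriction of $\mathcal L_B$ to $(\ker\mathcal L_B)^\perp$ has an inverse of norm at most $1/\gamma$. For each $v\in\ker\mathcal L_B$, the contraction principle therefore gives a unique solution $O=v+w$ with $w\perp\ker\mathcal L_B$. The same equation gives the bound on differences and (7).

By (8), the $d$-dimensional Jacobian of $O_u$ is $\mathcal D(B')$, where $B'_j=\mathrm DF_j(x_j)$. The $dm$ singular values of $\mathcal L_{B'}$ differ by at most $\omega$ from those of $\mathcal L_B$, which are at least $\gamma$. Hence

$$|\log\mathcal D(B')-\log\mathcal D(B)|\le2dm\omega/\gamma .$$

By the bound on differences, $\Pi$ has singular values in $[1/2,1]$ on the range of $\mathrm DO_u$. A change of variables proves (6).

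(b) By (8), $\mathcal D(B)^2\ge\det(I+M_m^\top M_m)$. Weyl's inequalities between singular values and eigenvalues give the lower bound. Hadamard's inequality in a Jordan basis gives the upper bound. The last claim follows from Parseval's identity, because $e^{is}I-e^{A^\top}$ is invertible for all real $s$.

(c) After deleting the corresponding block rows and columns, $\mathcal L_B\mathcal L_B^\top$ is block diagonal, with determinant $\prod_l\mathcal D(B^{(l)})^2$. The Schur complement has size $dk$ and is at least $\gamma^2I$. ∎

The next lemma is the only use of T.

**Lemma 12.** *Assume T and let $0<\beta<\beta_0$. There are $\gamma,\delta_0>0$ such that the string $(e^{-\beta}B_{z_j,z_{j+1}})_j$ is $\gamma$-onto whenever $\rho(f(z_j),z_{j+1})\le\delta_0$ for all $j$, whatever its length.*

*Proof.* Extend $(z_j)$ to $j\in\mathbb Z$ by true orbits, and write $B_j=e^{-\beta}B_{z_j,z_{j+1}}$. Consider the equation

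$$w_{j-1}=B_j^\top w_j. \tag{9}$$

Along a true orbit, (9) has no nonzero bounded solution. Indeed, $\langle w_{j-1},v_j\rangle$ is constant if $v_{j+1}=B_jv_j$. By T, every such sequence $v$ is the sum of one tending to zero at $+\infty$ and one tending to zero at $-\infty$.

We claim that, for some $k$, all solutions along true orbits satisfy

$$4|w_0|\le\max\{|w_{-k}|,|w_k|\}.$$

Otherwise, for each $k$ take a solution with $|w_0|=1$ and $|w_{\pm k}|<4$. If $\max_{|j|\le k}|w_j|$ is bounded along a subsequence, compactness gives a nonzero bounded solution. If the maximum tends to infinity, so does the distance from its location to $\pm k$, because the $B_j$ and their inverses are bounded. Recentering there and normalizing again gives a nonzero bounded solution. This proves the claim.

By continuity, the inequality holds with 3 in place of 4 along all the sequences $(z_j)$ considered, if $\delta_0$ is small. For a finitely supported $w$, set $r_j=w_{j-1}-B_j^\top w_j$. Comparing $w$ with the solution of (9) through $w_j$ gives

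$$3|w_j|\le|w_{j-k}|+|w_{j+k}|+C\sum_{|i-j|\le k}|r_i| .$$

Taking $\ell^2$ norms yields $|w|\le C(2k+1)|r|$. When $w$ is supported on the original string, $r=\mathcal L_B^\top w$. ∎

## Appendix B. Proofs of Section 2

### B.1 Proof of Proposition 1

(a) The initial point is independent of the whole chain. Given the chain, the map $\theta_{n_0}\mapsto\theta_n$ is continuous and homotopic to the identity. Its degree modulo 2 is one, so it is onto. The preimage of an open ball is therefore open and nonempty, and has positive probability.

(b) Let $m$ be large and $n=\lceil me^{1/c}\rceil$. By Lemma 9(b), on $\{\rho(\theta_m,z)\le m^{-1/2}\}$ the event $\{\rho(\theta_n,z)\le n^{-1/2}\}$ has positive conditional probability. Iterate from $n_0$.

(c) Let $k$ be large and suppose that $\rho(\theta_k,z)\ge s:=k^{-1/2}/2$. Let $v$ be the initial direction of a minimizing geodesic to $z$. With positive conditional probability, $\langle H_{\theta_k}(X_{k+1}),v\rangle\ge b_0$. Normal coordinates at $\theta_k$ then give

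$$\rho(\theta_{k+1},\mathrm{Exp}_{\theta_k}(sv))\le s-b_0\eta_{k+1}+\mathcal O(k^{-3/2}).$$

The distance to $z$ thus drops by at least $b_0\eta_{k+1}/2$. Since $\sum\eta_k=\infty$, from any large time the scheme reaches $\rho(\theta_n,z)<n^{-1/2}/2$ in finitely many steps with positive probability. ∎

### B.2 Proof of Theorem 2(a)

Fix small $\sigma,\iota,\beta>0$, and take $\gamma,\delta_0$ from Lemma 12. Choose $\omega\le\gamma/4$ with $2d\omega/\gamma\le\iota$. Then choose $\delta$ small compared with $\delta_0$, so that Lemma 10 applies and the supremum in (4) is at most $\omega$. Put $a=\lceil\sigma J\rceil$ and $m=J-a$.

**Step 1: a good event.** Let $\Omega_n$ be the event that

$$\rho(Y_{j+1},fY_j)\le\varepsilon_j^{1/2}\ \text{ for all }j\ge a,\qquad\rho(\theta_n,\varphi_{\Gamma_n-\Gamma_{n_J}}Y_J)\le\varepsilon_J^{1/2}.$$

By Lemma 9(a), $\mathbb P(\Omega_n^c)$ decays faster than every power of $n$.

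Over unit time, $\|h\|$ changes along the flow by at most a constant factor. Hence A2 gives, on $\Omega_n$,

$$V(Y_{j+1})\le V(Y_j)-\|h(Y_j)\|^2/C+C\varepsilon_j^{1/2}. \tag{10}$$

Summing and applying the Cauchy–Schwarz inequality, we get

$$\sum_{j=a}^J\|h(Y_j)\|^2\le C,\qquad\sum_{j=a}^{J-1}\rho(Y_j,Y_{j+1})\le C\sqrt J. \tag{11}$$

Near each stable zero, $f$ is a strict contraction in a suitable norm. So there is $r_1>0$ such that, for large $n$, on

$$\mathcal E_n=\Omega_n\cap\{\rho(\theta_n,\mathsf S)>r\}$$

all of $Y_a,\dots,Y_J$ are at distance at least $r_1$ from $\mathsf S$.

**Step 2: itineraries.** Fix a finite $\delta/4$-net of $\Theta$ that contains a $\delta/4$-net $\mathsf N\subset\mathsf Z\setminus\mathsf S$ of the unstable zeros. A *fresh choice* at time $j$ selects a net point $z_j$ within $\delta/2$ of $Y_j$, taken in $\mathsf N$ whenever possible. Make a fresh choice at time $a$. Keep $z_{j+1}=z_j$ if $z_j\in\mathsf N$ and $\rho(Y_{j+1},z_j)\le\delta$, and otherwise make a fresh choice. Call $j$ a *break* unless $z_j=z_{j+1}\in\mathsf N$.

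On $\mathcal E_n$, if $z_j\notin\mathsf N$ then $Y_j$ is bounded away from $\mathsf Z$. By (11), this happens $\mathcal O(1)$ times. Every other break requires a path of length at least $\delta/2$ since the preceding fresh choice. There are therefore $k=\mathcal O(\sqrt J)$ breaks.

Consequently only $e^{o(J)}$ itineraries $(z_j)$ can occur on $\mathcal E_n$. Each satisfies $\rho(f(z_j),z_{j+1})\le\delta_0$.

**Step 3: the probability of one itinerary.** Fix such an itinerary, and let

$$\mathcal E=\{\rho(Y_j,z_j)\le\delta\text{ for }a\le j\le J\}.$$

Use the variables (5). On $\mathcal E$ all $|x_j|\le2\delta$. By Lemma 10 and successive conditioning, the law of $(x_a,\xi_a,\dots,\xi_{J-1})$ restricted to $\mathcal E$ has density at most $C\varepsilon_a^{-d}\prod_jg_j(\xi_j)$. Here $\int g_j\le C$ at breaks and $\int g_j\le e^\iota$ elsewhere.

Integrating first over $x_a$ gives

$$\mathbb P(\mathcal E)\le C^{k+1}\varepsilon_a^{-d}e^{\iota m}\sup_\xi\operatorname{vol}E_\xi. \tag{12}$$

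Here $E_\xi$ is the set of starting points whose orbit under (5), with the values $\xi_j$ fixed, stays in $\{|x|\le2\delta\}$.

Apply Lemma 11(a) to the rescaled orbit $(e^{-\beta j}x_{a+j})_{0\le j\le m}$. Its maps are

$$F_j(x)=e^{-\beta(j+1)}f_{z_{a+j},z_{a+j+1}}(e^{\beta j}x),$$

and the associated string $B$ is $\gamma$-onto by Lemma 12. Rescaled orbits from $E_\xi$ have norm at most $2\delta\sqrt{m+1}$. Thus (6) gives

$$\operatorname{vol}E_\xi\le C(m+1)^{d/2}e^{\iota m}/\mathcal D(B).$$

Deleting the breaks leaves constant strings $e^{A_z-\beta I}$ with $z\in\mathsf N$. By Lemma 11(b) and (c),

$$\mathcal D(B)\ge\gamma^{dk}e^{(m-k)(\Lambda_*-d\beta)} .$$

Summing (12) over the itineraries, we conclude that

$$\limsup_n J^{-1}\log\mathbb P(\mathcal E_n)\le d\nu\sigma-(1-\sigma)(\Lambda_*-d\beta-2\iota).$$

Let $\sigma,\beta,\iota$ tend to zero. No estimate depended on the initial law.

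Finally, $\mathbb P(\rho(Y_j,\mathsf S)>r)$ is summable in $j$ for every $r>0$. The bounds in Lemma 9(a) with $u=n^{1/4}$ are summable in $n$. The Borel–Cantelli lemma gives almost sure convergence. ∎

### B.3 Proof of Theorem 2(b)

We prove a more precise statement, which is also used below.

**Proposition 13.** *Let $z$ be an accessible zero and $0<\beta<\nu$. Suppose that no eigenvalue of $A_z$ has real part $-\beta$, and that some nonzero eigenvalue has real part greater than $-\beta$. For every $\iota>0$ there is $C$ such that, for large $n$,*

$$\mathbb P\big(\rho(\theta_n,z)\le Cn^{-c\beta},\ \|h(\theta_n)\|\ge n^{-c\beta}/C\big)\ge n^{-c\{\Lambda(A_z+\beta I)+3\iota\}} .$$

*Proof.* Use (5) with $z_j=z$, starting at a fixed time $a$ chosen below. Let $m=J-a$. The rescaled variables $\tilde x_j=e^{\beta j}x_{a+j}$ satisfy $\tilde x_{j+1}=F_j(\tilde x_j)+u_j$, where

$$F_j(x)=e^{\beta(j+1)}f_{z,z}(e^{-\beta j}x),\qquad u_j=\varepsilon_ae^{(\beta-\nu)(j+1)}\xi_{a+j}.$$

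We have $F_j(0)=0$. If all the $\xi_j$ lie in the support of $g_z^-$, then $|u|\le C_1\varepsilon_a$, because $\beta<\nu$. By Lemma 11(b), the constant string with entries $B=e^{A_z+\beta I}$ is $\gamma$-onto for some $\gamma$ independent of $m$.

Choose a unit vector $y_*$ in the expanding subspace of $B$ with $A_zy_*\ne0$. Choose $\chi\in(0,1)$ such that $|A_zy|\ge|A_zy_*|/2$ whenever $|y-y_*|\le2\chi$. The sequence $v^*=(B^{j-m}y_*)_{0\le j\le m}$ belongs to $\ker\mathcal L_B$, and $|v^*|\le C_2$ uniformly in $m$.

Choose $\omega\le\gamma/4$ with $2d\omega/\gamma\le\iota$ and $4\omega C_2/\gamma\le\chi$. Decrease $\delta$ so that $\|\mathrm DF_j-B\|\le\omega$. Let $W$ be the ball in $\ker\mathcal L_B$ with center $R\varepsilon_av^*$ and radius $\varepsilon_a$. For a sufficiently large constant $R\ge1/\chi$, (7) shows that

$$\Pi O_u(x)\in W,\quad|u|\le C_1\varepsilon_a\qquad\Longrightarrow\qquad|O_u(x)-R\varepsilon_av^*|\le\chi R\varepsilon_a. \tag{13}$$

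Such orbits satisfy $|x_{a+j}|\le R'\varepsilon_a$, where $R'=(C_2+1)R$. If $a$ is large, the corresponding points $Y_{a+j}$ all lie in $\mathbb B(z,\delta)$.

We now choose $a$. Take a large $k$ for which $\{\rho(\theta_k,z)\le k^{-1/2}\}$ has positive probability, and take $a$ with $1\le\Gamma_{n_a}-\Gamma_k\le3$. By Lemma 9(b), the probability that $\kappa_z(Y_a)/\varepsilon_a$ lies in a ball of radius $b$ is bounded below, uniformly over centers of norm at most $R'$. Hence $x_a$ has density at least some $p_0>0$ on $\{|x|\le R'\varepsilon_a\}$.

By Lemma 10, the joint density of $(x_a,\xi_a,\dots,\xi_{J-1})$ is at least $p_0\prod_jg_z^-(\xi_j)$ along the orbits in (13). Integrate first over $x_a$, using (6) and the surjectivity of $\Pi O_u$. By Lemma 11(b), these orbits have probability at least

$$p_0\,e^{-2\iota m}\operatorname{vol}(W)/\mathcal D(B)\ge e^{-\{\Lambda(A_z+\beta I)+2\iota+o(1)\}J}.$$

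On this event, $\kappa_z(Y_J)/(R\varepsilon_ae^{-\beta m})$ is within $2\chi$ of $y_*$. Since $h$ is $C^1$, both $\rho(Y_J,z)$ and $\|h(Y_J)\|$ are comparable to $e^{-\beta J}$. This remains true after flowing for a bounded time.

By Lemma 9(a), with conditional probability at least $1/2$, the point $\theta_n$ is within $C\varepsilon_J=o(e^{-\beta J})$ of $\varphi_{\Gamma_n-\Gamma_{n_J}}Y_J$. The claim follows. ∎

Theorem 2(b) follows by taking $z$ with $\Lambda(z)=\Lambda_*$ and letting $\beta,\iota\to0$.

### B.4 Proof of Theorem 3

(a) Fix a small $\iota>0$. At each stable zero choose a norm in which $e^{A_s}$ has operator norm less than $e^{-(\lambda_*-\iota)}$. Let $W$ be a Lipschitz function on $\Theta$, comparable to $\rho(\cdot,\mathsf S)$, that equals these norms in coordinates near $\mathsf S$. For small $r$,

$$W(fy)\le e^{-(\lambda_*-\iota)}W(y)+C\mathbf 1\{\rho(y,\mathsf S)>r\}.$$

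Minkowski's inequality, Lemma 9(a) and Theorem 2(a) give

$$\|W(Y_{j+1})\|_{L^q}\le e^{-(\lambda_*-\iota)}\|W(Y_j)\|_{L^q}+Ce^{-(\Lambda_*-\iota)j/q}+Ce^{-\nu j}.$$

Solving this recursion and letting $\iota\to0$ gives the decay exponent $\min\{\nu,\lambda_*,\Lambda_*/q\}$ in $j$. If $\nu$ is strictly the smallest of the three, a small fixed $\iota$ gives $\mathcal O(e^{-\nu j})$. Lemma 9(a) transfers both bounds from $Y_J$ to $\theta_n$.

(b) Since $\|h\|\le C\rho(\cdot,\mathsf S)$, it suffices to bound $\mathbb E\|h(\theta_n)\|^q$ from below. We treat the three terms of $\tau_q$ in turn.

Proposition 13 at a zero with $\Lambda(z)=\Lambda_*$, with $\beta\to0$, gives the lower bound $n^{-c\Lambda_*+o(1)}$.

If $\lambda_*<\nu$, apply it at a stable zero attaining $\lambda_*$, and let $\beta\downarrow\lambda_*$. Since $\Lambda(A_z+\beta I)\le d(\beta-\lambda_*)$, this gives $n^{-qc\lambda_*+o(1)}$. If $\lambda_*\ge\nu$, this term does not affect $\tau_q$.

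Lastly, let $m=\lfloor ne^{-1/c}\rfloor$. With probability tending to one, $\theta_m$ and $\theta_n$ lie in any prescribed neighborhood of $\mathsf S$. Lemma 9(b) gives $\mathbb P(\rho(\theta_n,\mathsf S)\le\chi/\sqrt n)\le1/2+o(1)$ for a small $\chi>0$. Near $\mathsf S$ we have $\|h\|\ge\rho(\cdot,\mathsf S)/C$. Hence $\mathbb E\|h(\theta_n)\|^q\ge n^{-q/2}/C$. ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Theorem 5

**A bound for one visit.** Let $z$ be an unstable zero and $\iota>0$. We claim that, for small $\delta$, large $s$ and all $m\ge0$,

$$\mathbb P\big(Y_s,\dots,Y_{s+m}\in\mathbb B(z,\delta)\mid\mathcal F_{n_s}\big)\le C\varepsilon_s^{-\operatorname{ind}(z)}e^{-(\Lambda(z)-2\iota)m}. \tag{14}$$

Repeat Step 3 of Appendix B.2 with the constant itinerary $z$ and $\beta=0$, using Lemma 11(b) in place of Lemma 12. Given $\mathcal F_{n_s}$, the variable $x_s$ is uniform on a ball of radius $b\varepsilon_s$. In (12) we may therefore intersect $E_\xi$ with that ball. Call the intersection $E$.

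For a sequence $v$, let $Qv=(v_0^-,v_m^+)$, where the signs denote the stable and unstable components for $A_z$. On $\ker\mathcal L_B$,

$$v_j=e^{jA_z}v_0^-+e^{(j-m)A_z}v_m^+,$$

so $|v|\le C|Qv|$ uniformly in $m$. For a difference $y$ of two orbits, Lemma 11(a) then gives

$$|y|\le2|\Pi y|\le C|Qy|+C(\omega/\gamma)|y| .$$

For small $\omega$, it follows that $\Pi O_u(E)$ is a $C$-Lipschitz image of $QO_u(E)$. The latter set has volume at most $C\varepsilon_s^{d-\operatorname{ind}(z)}$. Now (6), (12) and Lemma 11(b) prove (14).

**The order of the visits.** Step 1 of Appendix B.2 did not use T, and we work on its event $\mathcal E_n$. Take $\delta$ so small that the balls $\mathbb B(z,\delta)$, $z\in\mathsf Z$, are disjoint and one step cannot join two of them. By (10), each step starting outside these balls lowers $V$ by at least some $v_0>0$, up to errors whose sum is $o(1)$. Choose $\delta'<\delta$ so that $V$ oscillates by less than $v_0/3$ on each $\mathbb B(z,\delta')$.

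Suppose that the path visits $\mathbb B(z,\delta')$, then leaves $\mathbb B(z,\delta)$, and later visits $\mathbb B(z',\delta')$. For large $n$, this forces $V(z')<V(z)$. In particular, between its first and last visits to $\mathbb B(z,\delta')$, the path stays in $\mathbb B(z,\delta)$.

We obtain successive disjoint time intervals $[s_l,s_l']$, attached to unstable zeros $z_l$ with decreasing values of $V$. By (11), they cover all but $\mathcal O(1)$ of the times in $[a,J]$. The number of choices of these data is polynomial in $J$. By (14), the trivial bound one, and successive conditioning, each choice has probability at most

$$C\exp\Big\{-\sum_l\big((\Lambda(z_l)-2\iota)(s_l'-s_l)-\nu\operatorname{ind}(z_l)s_l\big)^+\Big\}\le Ce^{-(\Lambda_c-C'\sigma-2\iota)J},$$

where $C'$ depends only on $h$ and $c$. Letting $\sigma,\iota\to0$ proves the probability bound. The proofs of almost sure convergence and of Theorem 3(a) use T only through that bound, so they apply with $\Lambda_c$. ∎

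### C.2 Proof of Proposition 6

Both schemes satisfy MA1, MA2 and Proposition 1(c). The field $h^{(1)}$ is a gradient. Its flow is a product of one-dimensional flows with hyperbolic zeros, so T holds. Theorems 2 and 3 apply with $\Lambda_*=\lambda_*=1$.

For $h^{(2)}$, A2 holds with $V=(2-\cos\psi)\cos\alpha$. In decreasing order of $V$, the unstable zeros are the source $(0,\pi)$ and the saddles $(0,0)$ and $(\pi,0)$. Since $\nu<1$,

$$\Lambda_c=\min_{0\le t_1\le t_2\le1}\big\{2t_1+(t_2-(1+\nu)t_1)^++(1-(1+\nu)t_2)^+\big\}=\frac1{1+\nu}.$$

Indeed, the first two terms add up to at least $t_2$, and the value is attained at $t_1=0$, $t_2=1/(1+\nu)$. Thus $c\Lambda_c=2c^2/(2c+1)$, and Theorem 5 gives the upper bounds.

For the lower bound, fix $0<\beta<\nu$ and $\beta'\in(\beta,1)$. By Proposition 13 at $(0,0)$, the event $\{\rho(Y_s,(0,0))\le Ce^{-\beta s}\}$ has probability at least $e^{-(1+\beta+4\iota)s}$ for large $s$. By Lemma 9(a), with conditional probability tending to one,

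$$\rho(Y_{j+1},fY_j)\le e^{-\beta j}\qquad\text{for all }j\ge s .$$

Write $Y_j=(\alpha_j,\psi_j)$, and let $|\cdot|$ denote the distance to $0$ on the circle. The map $f$ multiplies each of $|\alpha|$ and $|\psi|$ by at most $e$. In a small neighborhood of $(0,0)$, it multiplies $|\psi|$ by at most $e^{-\beta'}$.

On the events above, $|\alpha_j|\le Ce^{j-(1+\beta)s}$. By induction, the path stays in that neighborhood and satisfies $|\psi_j|\le Ce^{-\beta j}$ up to a time $s'=(1+\beta)s-\mathcal O(1)$. Afterwards,

$$|\psi_j|\le Ce^{j-(1+\beta)s'},$$

which is at most $1/4$ up to time $(1+\beta)^2s-\mathcal O(1)$.

Choose $s=J/(1+\beta)^2+\mathcal O(1)$ so that this last time exceeds $J$. With conditional probability tending to one, the second coordinate of $\theta_n$ is then within 1 of zero, so $\rho(\theta_n,\mathsf S)>2$. Letting $\iota\to0$ and $\beta\uparrow\nu$ gives

$$\mathbb P(\rho(\theta_n,\mathsf S)>2)\ge n^{-c/(1+\nu)+o(1)} .$$

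This matches the upper bound. The threshold is the positive solution of $2c^2=2c+1$. ∎
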